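# Time-Bounded Safe Scheduling of Linear-Rate Multi-Mode Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-rate multi-mode system consists of decoupled variables, each of which approaches a mode-dependent value at a mode-dependent exponential rate. It is known that one can decide in polynomial time whether such a system, started in the interior of a box, can be kept in the box forever. We ask whether it can be kept there for one unit of time. We show that this is undecidable, even for one fixed system and box, with only the rational interior starting point as input. The supremum of the safe durations can be computed to any precision, but this is NP-hard when the precision is given in binary. We also show that no algorithm approximates the minimum peak cost over a bounded horizon within a constant factor, and that point-to-point reachability is undecidable.

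## 1 Introduction

A building is rarely asked to limit its electricity demand forever. A supplier usually imposes a cap for the duration of an evening peak or a fault. The cap may be too low to keep all rooms comfortable in the long run, and the building then lives on the heat it has stored. Its operator needs to know whether that heat will last until the cap is lifted.

Generalising a model of Nghiem et al. [9], Wojtczak [14] introduced linear-rate multi-mode systems (MMSs) for scheduling heaters. Each room obeys its own stable linear differential equation, whose coefficients depend on a joint setting called the mode. The controller switches modes freely and must keep each temperature in a given interval. For an infinite horizon and an interior starting point, [14] reduces this problem to linear programming and shows that the answer does not depend on the starting point.

We keep the model and the safe sets, and only make the horizon finite. To our knowledge the decidability of this question has not been considered. One might expect it to be easy, since the model has no guards, resets, dwell-time constraints, oscillating modes or couplings between variables. It turns out to be equivalent to the halting problem.

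**Related work.** For constant-rate multi-mode systems, Alur, Trivedi and Wojtczak [1] solved safety and reachability in polynomial time, and Mousa, Schewe and Wojtczak [8] studied bounded horizons. The state there depends only on the total time spent in each mode, so the supremum of the safe durations from an interior point is the value of a linear program. Krishna et al. [5] obtained undecidability for that model by adding obstacles, which make the safe set non-convex. How long thermostatic loads can sustain a change of power is also studied in the demand-response literature, e.g. [11].

For hybrid automata, bounding time is a known way to regain decidability. Brihaye et al. [3] proved this for rectangular automata with non-negative rates. They also proved undecidability for richer classes by fitting a long computation into a short time. We borrow that idea, but cannot use the guards on which their reductions rely.

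The closest result without guards is due to Ouaknine, Pouly, Sousa-Pinto and Worrell [10]. They reduced Hilbert's tenth problem to reachability in switched linear systems whose matrices are unrestricted and part of the input. We start from the same problem and strengthen their conclusion to a fixed system with stable, diagonal, affine modes. Recently Shevchenko, Liu and Liu [13] proved that uniform stability of continuous-time switched linear systems is undecidable. That result concerns coupled variables and unbounded time.

**Results.** Throughout, the data are rational and safety questions start in the interior of a box. In Section 3 we show that the *survival time*, the supremum of the safe durations, can be computed to any precision. We also show that a rational horizon can be met exactly when it is strictly below the survival time. Undecidability can therefore come only from instances in which the two are equal.

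Section 4 contains the main result. For one fixed MMS and box, the set of starting points that can be kept safe for one time unit is complete for the recursively enumerable sets. The same construction shows that computing the survival time to a precision given in binary is NP-hard for a fixed MMS.

In Section 5 we derive the results on peak cost and reachability, and in Section 6 we list open questions. Lemmas 1–4 are proved in the appendix.

## 2 Linear Multi-Mode Systems

The set $\mathbb N$ contains $0$, and distances are measured in the maximum norm. For a non-negative vector $T$ we write $|T|$ for the sum of its entries. For an integer polynomial $P$ we write $\|P\|$ for one plus the sum of the absolute values of its coefficients.

**Definition 1** ([14]). *An MMS has a finite set $M$ of modes and variables $x_1,\dots,x_N$. In mode $m$ the variables obey $\dot x_i=b_i^m-a_i^mx_i$, with rational* rates *$a_i^m>0$ and rational* drives *$b_i^m$.*

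A *controller* is a finite sequence of timed actions $(m,t)\in M\times\mathbb R_{\ge0}$. Its *length* is the sum of its delays $t$. Controllers are thus the finite prefixes of the non-Zeno controllers of [14]. Given a starting point $x^0$ and a box $S=\prod_i[l_i,u_i]$, a controller is *safe* if the state is in $S$ throughout. The *survival time* $\mathrm{Surv}(x^0)$ is the supremum of the lengths of safe controllers. Each variable is monotone during a timed action, so it suffices to check safety at the ends of the actions.

A *frequency vector* is a probability vector on $M$. A *relaxed controller* assigns a frequency vector $f(t)$ measurably to each time, and gives the dynamics $\dot x_i=\sum_m f_m(t)(b_i^m-a_i^mx_i)$. We use relaxed controllers only as a tool.

**Definition 2 (Time-Bounded Safe Controllability).** *Given an MMS, a rational box $S$, a rational point $x^0$ in its interior and a rational $H>0$, decide whether there is a safe controller of length $H$.*

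**Example 1.** Take the two-room apartment of [14] on a colder day. All rates are $1$, both safe intervals are $[18,22]$, and both rooms start at $20$. The drives are as follows.

| Mode | off | heat room 1 | heat room 2 |
|---|---|---|---|
| $b_1^m$ | 2 | 30 | 2 |
| $b_2^m$ | 2 | 2 | 30 |

The mean temperature is at most $16+4e^{-t}$, so no safe controller is longer than $\ln2$. Alternating quickly between the heating modes shows that the survival time equals $\ln 2$. It is not attained. The heater would have to stay on and both rooms would have to finish at $18$, so the room heated last would be below $18$ just before the end.

## 3 Approximate Schedulability

Fix an MMS with largest rate $a_{\max}$, a box $S$, and a starting point $x^0\in S$ at distance $d>0$ from the boundary. The first lemma is a quantitative form of the classical chattering lemma (compare [12]). The second trades a small violation of safety for a small loss of time.

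**Lemma 1.** *For every relaxed controller of length $H$ and every integer $n\ge1$, there is a controller of length $H$ whose delays are multiples of $H/n^2$ and whose trajectory stays within $C/n$ of the relaxed one. The constant $C$ is computable from the MMS, $x^0$ and an upper bound on $H$.*

**Lemma 2.** *Let $0<\theta<1$. If a controller of length $H$ keeps the state within distance $(1-\theta)de^{-a_{\max}H}$ of $S$, then multiplying all its delays by $\theta$ makes it safe.*

Together they show that allowing relaxed controllers would not change the survival time. As in [14], put $F_i(f,y)=\sum_mf_m(b_i^m-a_i^my)$, and call a frequency vector $f$ *good* if $F_i(f,l_i)\ge0\ge F_i(f,u_i)$ for all $i$.

**Theorem 1.** *For rational data and an interior starting point $x^0$, the following hold.*

*(a) $\mathrm{Surv}(x^0)=\infty$ if and only if there is a good frequency vector.*

*(b) If $\mathrm{Surv}(x^0)$ is finite, it can be computed to any given precision.*

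*(c) For rational $H>0$, a safe controller of length $H$ exists if and only if $\mathrm{Surv}(x^0)>H$.*

*In particular, time-bounded safe controllability is recursively enumerable.*

*Proof.* (a) This is the averaging argument of [14]. Under a constant good $f$, each $x_i$ approaches a point of $[l_i,u_i]$ exponentially. The state is therefore in the interior at every finite time, and Lemma 1 gives safe controllers of every length. Conversely, suppose a safe controller of length $H$ uses the modes with frequencies $f$. Then
$$l_i-u_i\le x_i(H)-x_i(0)\le HF_i(f,l_i),$$
and similarly $HF_i(f,u_i)\le u_i-l_i$. Any limit point of these vectors as $H\to\infty$ is good.

(b) Fix a rational $\eta>0$ and run the following test for $j=2,3,\dots$. Put $H=j\eta$, and choose a rational $0<\varepsilon\le de^{-a_{\max}H}/j$ and an $n$ with $C/n\le\varepsilon/4$. Enumerate the controllers made of $n^2$ actions with delay $H/n^2$. For each, compute the largest distance of its trajectory from $S$ to within $\varepsilon/4$. The test passes if some computed value is at most $\varepsilon/2$.

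By Lemma 1 the test passes if $\mathrm{Surv}(x^0)>j\eta$. By Lemma 2, passing implies $\mathrm{Surv}(x^0)\ge(j-1)\eta$. So some test fails, and the first failing $j$ satisfies $(j-2)\eta\le\mathrm{Surv}(x^0)\le j\eta$.

(c) One direction follows by truncation. For the other, fix the mode sequence of a safe controller of length $H$, and let $q$ be a common denominator of the rates. The states at the ends of the actions are rational polynomials in the numbers $z_j=e^{-t_j/q}\in(0,1]$. Let $Z$ be the set of values of $\prod_jz_j$ over all safe choices of the delays $t_j$. By the Tarski–Seidenberg theorem [2], $Z$ is a computable finite union of points and intervals with algebraic endpoints. It contains $e^{-H/q}$, which is transcendental because $e$ is. Hence it also contains a smaller number, which corresponds to a longer safe controller. ∎

## 4 Safe Schedulability

By a *root* of a polynomial in $k$ variables we always mean a root in $\mathbb N^k$.

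**Theorem 2.** *For all $k,D\ge1$ there are an MMS, a rational box $S$ and a constant $C$ with the following property. From any $P\in\mathbb Z[y_1,\dots,y_k]$ of degree less than $D$, one can compute in polynomial time a rational point $x_P$ in the interior of $S$ such that:*

*(i) if $P$ has no root, then there is no safe controller of length $1$ from $x_P$;*

*(ii) if $P$ has a root in $\{0,\dots,Y\}^k$, where $Y\ge1$, then $\mathrm{Surv}(x_P)\ge1+(2\|P\|Y)^{-C}$.*

The system has three parts. In the *arithmetic part*, the sum of the variables can be made negative exactly when $P$ has a root. *Filling modes* spread a sum evenly over the variables, which lets the box test it. A *clock* makes the critical duration rational.

It is convenient to read controllers backwards. For a controller of length $\ell$, let $m(s)$ be the mode in use at time $\ell-s$. Let $T_m(s)$ be the time spent in mode $m$ during the last $s$ time units. With $a_i=(a_i^m)_{m\in M}$, solving the differential equation gives
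$$x_i(\ell)=\int_0^\ell b_i^{m(s)}e^{-\langle a_i,T(s)\rangle}\,ds+x_i^0e^{-\langle a_i,T(\ell)\rangle}.\tag{1}$$
We call $J=\sum_ix_i(\ell)$ the *output* of the controller, and $\omega_m(T)=\sum_ib_i^me^{-\langle a_i,T\rangle}$ the *density* of mode $m$. Then
$$J=\int_0^\ell\omega_{m(s)}(T(s))\,ds+\Omega(T(\ell)),\qquad\text{where }\ \Omega(T)=\sum_ix_i^0e^{-\langle a_i,T\rangle}.\tag{2}$$

Conversely, we may prescribe the $\omega_m$ and $\Omega$ to be any rational linear combinations of functions $e^{-\langle a,T\rangle}$ with positive integer vectors $a$. We take one variable for each $a$ and read its drives and initial value from the coefficients. The coefficients of $\Omega$ affect only the starting point. The next two lemmas are proved in this way.

**Lemma 3 (arithmetic part).** *For all $k,D\ge1$ there is an MMS $\mathcal A$ with integer rates and non-negative densities that has the following property. From $P$ as in Theorem 2 one can compute in polynomial time a rational state $\psi_P$, whose coordinates lie in $[-1,1]$ and sum to $0$. For all $\mu,\ell\in(0,1]$, when $\mathcal A$ starts at $\mu\psi_P$:*

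*(a) if $P$ has no root, every controller of length $\ell$ has positive output;*

*(b) if $P$ has a root in $\{0,\dots,Y\}^k$, where $Y\ge1$, then some controller of length $\ell$ has output $0$, and another has output at most $-(2\|P\|Y)^{-C'}$. Here $C'>0$ depends only on $k,D,\mu,\ell$.*

Let $\varphi$ be continuously differentiable with $\varphi(0)=0$. We call an MMS a *$\varphi$-clock* if $\omega_m(T)\ge\varphi'(|T|)$ for all modes $m$ and all $T\ge0$ with $|T|\le1$.

**Lemma 4 (clock).** *For integers $c,R\ge2$ and rational $v\in(0,\frac12]$, put*
$$r(\tau)=\frac{e^{-\tau}(1-e^{-\tau}-v)}{1-(1-e^{-\tau})/R},\qquad\varphi(\tau)=c\tau+\int_0^\tau\min\{0,r(s)\}\,ds.$$
*Then $\varphi'\ge c-1$. There is a $\varphi$-clock with $28$ variables, rates at most $10$, and drives bounded in terms of $c$ alone. For every $\ell\le\frac14$, its controllers of length $\ell$ achieve outputs arbitrarily close to $\varphi(\ell)$ from the starting point $0$.*

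Given a $\varphi$-clock $\mathcal C$ and a rational $\beta>0$, we build an MMS $\mathcal H$ on the variables of $\mathcal A$ and $\mathcal C$ together. Let $N$ be their number. There are two kinds of modes.

- A *working mode* is a pair of a mode of $\mathcal A$ and a mode of $\mathcal C$, each acting on its own variables.
- In the $i$-th *filling mode*, where $1\le i\le N$, we have $\dot x_i=\beta(1-x_i)$ and $\dot x_j=-\beta x_j$ for $j\ne i$.

The starting point is $x_P=(\mu\psi_P,0)$ with $\mu=1/(4N)$. Let $\alpha$ bound the rates in the working modes, and let $b_{\max}\geq 1$ bound the absolute values of their drives.

**Lemma 5.** *Suppose that $1-\varphi(\tau)\le e^{-\alpha\tau}$ on $[0,1]$ and that $P$ has no root. If a controller of $\mathcal H$ spends time $\tau\le1$ in working modes and time $p$ in filling modes, in any order, then its output from $x_P$ satisfies*
$$J\ge1-e^{-\beta p}(1-\varphi(\tau)).$$
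*The inequality is strict if $\tau>0$.*

*Proof.* Let $\tau(s)$ and $p(s)$ be the working and filling time during the last $s$ time units. Deleting the filling actions leaves controllers of length $\tau$ for $\mathcal A$ and for $\mathcal C$. All rates in filling modes equal $\beta$, so restoring those actions multiplies each exponential in (1) at $s$ by $e^{-\beta p(s)}$. We split the sum of (1) over all variables into three parts.

The first comes from the initial values and working drives of $\mathcal A$. Its densities are non-negative and $p(s)\le p$, so this part is at least $e^{-\beta p}$ times the output of $\mathcal A$. By Lemma 3, that output is positive if $\tau>0$ and zero if $\tau=0$.

The second comes from the working drives of $\mathcal C$, and is at least $\int e^{-\beta p(s)}\varphi'(\tau(s))\,d\tau(s)$.

The third comes from the filling drives, and is at least
$$\int\beta e^{-\beta p(s)-\alpha\tau(s)}\,dp(s)\ \ge\ \int\beta e^{-\beta p(s)}\bigl(1-\varphi(\tau(s))\bigr)\,dp(s).$$
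The last two bounds add up to the integral of the differential of $-e^{-\beta p(s)}(1-\varphi(\tau(s)))$, which gives the claim. ∎

*Proof of Theorem 2.* We use the clock of Lemma 4 and choose the constants in the following order.

1. Let $\alpha\ge10$ be an integer bounding the rates of $\mathcal A$, and put $c=\alpha+1$. This fixes $N$, $\mu$ and $b_{\max}$, whatever $v$ and $R$ will be.
2. Choose a rational $v>0$ with $3v\le\min\{\frac14,\frac1c,\frac1{4Nb_{\max}}\}$. Define $\beta>c$ by $1/\beta=1/c-2v$.
3. Choose an integer $R\ge2/v$ for which $\nu=\beta R(R-v)/c$ is an integer.

Since $\varphi'\ge\alpha$, we have $1-\varphi(\tau)\le1-\alpha\tau\le e^{-\alpha\tau}$ and $\varphi(1)>1$.

Let $G=-\int_0^\infty\min\{0,r(s)\}\,ds$. The substitution $\xi=1-e^{-s}$ gives
$$G=\int_0^v\frac{v-\xi}{1-\xi/R}\,d\xi=Rv-\Lambda,\qquad\text{where }\ \Lambda=R(R-v)\ln\frac R{R-v}.$$
The integral shows that $0\le G\le v^2$. We have $\varphi(\tau)\ge c\tau-G$, with equality for $\tau\ge2v$ because $-\ln(1-v)\le2v$. Put
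$$\tau^*=2v+\frac Gc,\qquad p^*=\frac\Lambda c,\qquad H=\tau^*+p^*,\qquad u=1-\frac c\beta e^{-\beta p^*}.$$
The logarithms in $\tau^*$ and $p^*$ cancel, which is the purpose of the term $r$. Thus $H=2v+Rv/c$ is rational. So is $u$, because $e^{-\beta p^*}=(1-v/R)^\nu$. Moreover $2v\le\tau^*\le3v$, and $\beta p^*\ge\Lambda>1$ gives $e^{-\beta p^*}<\frac12<u<1$.

Let $S=[-1,u/N]^N$, which contains $x_P$ in its interior. We prove the theorem with horizon $H$ in place of $1$. Multiplying all rates and drives by $H$ then divides all lengths by $H$.

We have $1-\varphi(\tau^*)=1-2cv=c/\beta$. For every $\tau\ge0$,
$$1-\varphi(\tau)\le1+G-c\tau=\frac c\beta\bigl(1+\beta(\tau^*-\tau)\bigr)\le\frac c\beta e^{\beta(\tau^*-\tau)},\tag{3}$$
and the last inequality is strict for $\tau\ne\tau^*$.

(i) Suppose that $P$ has no root and that some controller of length $H$ is safe. Each of its prefixes has output at most $u<1$. A prefix with working time $1$ would have output greater than $1$ by Lemma 5. Hence the total working time $\tau$ is less than $1$. Lemma 5 with $p=H-\tau$, followed by (3), gives
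$$J\ge1-e^{-\beta(H-\tau)}(1-\varphi(\tau))\ge1-\frac c\beta e^{-\beta p^*}=u.$$
The first inequality is strict if $\tau>0$, and the second is strict if $\tau=0$. So $J>u$, a contradiction.

(ii) Put $\gamma=\frac12(2\|P\|Y)^{-C'}$, with $C'$ from Lemma 3 for $\ell=\tau^*$. For time $\tau^*$, run in parallel a controller of $\mathcal A$ with output at most $-2\gamma$ and a controller of $\mathcal C$ with output at most $\varphi(\tau^*)+\gamma$. During this phase,
$$|x_i|\le\mu+b_{\max}\tau^*\le\frac1{2N}<\frac uN,$$
so the state stays in the interior of $S$. Let $y$ be the state reached, and let $\bar y$ be the mean of its coordinates. Then $1-N\bar y\ge c/\beta+\gamma$. Now put
$$p=p^*+\frac1\beta\ln\Bigl(1+\frac{\beta\gamma}{2c}\Bigr),\qquad\kappa=e^{-\beta p},\qquad f_i=\frac1N+\frac\kappa{1-\kappa}(\bar y-y_i).$$
Since $\kappa<\frac12$ and $|\bar y-y_i|\le1/N$, the $f_i$ form a frequency vector on the filling modes. Under it $\dot x_i=\beta(f_i-x_i)$. In time $p$ the state moves along a straight segment from $y$ to the point whose coordinates all equal
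$$\kappa y_i+(1-\kappa)f_i=\frac{1-\kappa(1-N\bar y)}N<\frac{1-\kappa(c/\beta+\gamma/2)}N=\frac uN.$$
This value also exceeds $-1$, so the whole segment lies in the interior of $S$. Lemma 1 replaces this relaxed phase by a safe controller. The total length is $H+\beta^{-1}\ln(1+\beta\gamma/(2c))$. It exceeds $H$ by at least a constant multiple of $\gamma$, which gives (ii) for a suitable $C$. ∎

**Corollary 1.** *(a) There are a fixed MMS and box for which the set of rational interior points admitting a safe controller of length $1$ is complete for the recursively enumerable sets. No total computable function of the starting point bounds the number of timed actions needed on this set.*

*(b) There are a fixed MMS and box for which it is NP-hard to compute the survival time of a given rational interior point to within an additive error given in binary.*

*Proof.* (a) By the Davis–Putnam–Robinson–Matiyasevich theorem [4, 7], every recursively enumerable set $K\subseteq\mathbb N$ has an integer polynomial $U$ such that $n\in K$ if and only if $U(n,y_1,\dots,y_k)$ has a root. Take $K$ complete and apply Theorem 2 to the polynomials $U(n,\cdot)$, which share $k$ and $D$. Enumerability is part of Theorem 1.

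Given a bound on the number of actions, we could compute the finitely many sets $Z$ from the proof of Theorem 1(c). Comparing $e^{-1/q}$ with their algebraic endpoints would then decide the problem.

(b) Manders and Adleman [6] proved that it is NP-complete to decide whether $c_1y_1^2+c_2y_2-c_3$ has a root, for positive integers $c_1,c_2,c_3$ given in binary. Apply Theorem 2 with $k=2$, $D=3$ and $Y=c_3$. The gap between its two cases has polynomially many bits. ∎

## 5 Optimal Schedulability and Reachability

A *priced* MMS has a cost $\pi(m)\ge0$ per time unit in each mode $m$. The *peak cost* of a controller is the largest cost of a mode that it uses for a positive time. Over an infinite horizon the minimum peak cost is computable in polynomial time [14].

**Theorem 3.** *For every integer $K\ge2$ there are a priced MMS and a box with the following properties. Every interior point admits a safe controller of length $1$. No algorithm, given a rational interior point, returns a number in $[\mathrm{opt},K\cdot\mathrm{opt})$, where $\mathrm{opt}$ is the minimum peak cost of such a controller.*

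*Proof.* Give every mode of the system in Corollary 1(a) cost $1$. Add a mode of cost $K$ with all rates $1$ and all drives $0$. The box contains the origin, so the new mode is safe forever. We have $\mathrm{opt}=1$ if the original system has a safe controller of length $1$, and $\mathrm{opt}=K$ otherwise. The returned number would be less than $K$ exactly in the first case. ∎

The same parts, with a simpler clock, settle reachability. No horizon or safe set is needed.

**Theorem 4.** *There are a fixed MMS and a fixed rational target point such that it is undecidable whether some controller leads from a given rational point to the target.*

*Proof.* Take $\mathcal A$ for the polynomials of Corollary 1(a), and let the integer $\alpha$ bound its rates. Let $\mathcal C$ have one mode and one variable, with $\dot x=\alpha(1-x)$. This is a $\varphi$-clock for $\varphi(\tau)=1-e^{-\alpha\tau}$. Form $\mathcal H$ with $\beta=1$, and choose a rational $q>1$ with $\ln q\le1/(4Nb_{\max})$.

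Add two timer variables that start at $1$ and have drive $0$. Both have rate $1$ in the filling modes, and their rates in the working modes are $1$ and $2$. In the target, the timers equal $1/(2q)$ and $1/(2q^2)$, and the other $N$ variables all equal $(1-q^{-\alpha}/2)/N$.

The timers force $\tau=\ln q$ and $p=\ln2$. If $P$ has no root, Lemma 5 shows that the other variables sum to more than $1-q^{-\alpha}/2$, so the target is missed.

If $P$ has a root, work for time $\ln q$ so that $\mathcal A$ has output $0$. The resulting state $y$ of $\mathcal H$ satisfies $|y_i|\le1/(2N)$ and $N\bar y=1-q^{-\alpha}$. So $f_i=1/N+\bar y-y_i$ is a frequency vector. Choose $0=s_0\le\dots\le s_N=\ln2$ with $e^{-s_{i-1}}-e^{-s_i}=f_i/2$. Fill for time $\ln2$, using the $i$-th filling mode while the remaining time is in $[s_{i-1},s_i]$. By (1), variable $i$ ends at $(y_i+f_i)/2=(1-q^{-\alpha}/2)/N$, as required. ∎

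## 6 Conclusions

For linear-rate multi-mode systems started inside a box, bounding the horizon turns a polynomial-time safety problem into an undecidable one. Over an infinite horizon only the frequencies of the modes matter. Over a finite one their order matters too, and the variables record enough of it to test Diophantine equations.

Our systems are large and their rates depend on the mode. We leave open whether the problem is decidable when each variable has the same rate in all modes, and how few modes or variables suffice for undecidability. We also do not know whether the survival time can be approximated within a constant factor in polynomial time.

## References

1. R. Alur, A. Trivedi, D. Wojtczak. Optimal scheduling for constant-rate multi-mode systems. HSCC 2012.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
3. T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, J. Worrell. On reachability for hybrid automata over bounded time. ICALP 2011.
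4. M. Davis. Hilbert's tenth problem is unsolvable. *Amer. Math. Monthly* 80, 1973.
5. S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, A. Trivedi. The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151.
6. K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. System Sci.* 16, 1978.
7. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
8. M. A. A. Mousa, S. Schewe, D. Wojtczak. Optimal control for multi-mode systems with discrete costs. arXiv:1706.09886.
9. T. X. Nghiem, M. Behl, R. Mangharam, G. J. Pappas. Green scheduling of control systems for peak demand reduction. CDC 2011.
10. J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell. On the decidability of membership in matrix-exponential semigroups. *J. ACM* 66(3), 2019.
11. Power-duration characterization of aggregated thermostatically controlled loads via reach and hold sets. arXiv:2405.12444.
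12. S. Sager, H. G. Bock, M. Diehl. The integer approximation error in mixed-integer optimal control. *Math. Program.* 133, 2012.
13. I. O. Shevchenko, J. Liu, X. Liu. Uniform stability of continuous-time switched linear systems is undecidable. arXiv:2612.44214.
14. D. Wojtczak. Optimal scheduling for linear-rate multi-mode systems. arXiv:1302.4406.

# Appendix

## A Proof of Lemma 1

Under any relaxed controller, $x_i$ stays in the smallest interval containing $x_i^0$ and all the $b_i^m/a_i^m$. Let $V$ bound all $|b_i^m-a_i^mx_i|$ on these intervals.

Cut $[0,H]$ into $n$ equal windows. In each window, let the controller $\sigma$ use each mode $m$ once, for the time $\int f_m$ taken over that window. Then round all switching times down to multiples of $H/n^2$. Let $\Delta_m(t)$ be the time $\sigma$ spends in $m$ up to $t$, minus $\int_0^tf_m$. Each completed window contributes at most $H/n^2$ to $|\Delta_m|$, so $|\Delta_m|\le2H/n$.

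Fix a variable and drop its index. Let $x$ be its relaxed trajectory and $y$ its trajectory under $\sigma$. Put $g=\sum_m(b^m-a^mx)\Delta_m$ and $w=y-x-g$. Then $w(0)=0$ and, almost everywhere,
$$\dot w=-a^{\sigma(t)}(w+g)+\dot x\sum_ma^m\Delta_m.$$
With $\eta=2|M|VH/n$ we have $|g|\le\eta$ and $|\dot w+a^{\sigma(t)}w|\le2a_{\max}\eta$. Rates are positive, so $|w|\le2a_{\max}H\eta$. Hence $|y-x|\le(1+2a_{\max}H)\eta$. ∎

## B Proof of Lemma 2

Fix a variable with safe interval $[l,u]$, and put $\varepsilon=(1-\theta)de^{-a_{\max}H}$. Let $x(t)$ be its original trajectory, and let $y(t)$ be its value under the faster controller at time $\theta t$. Then $\dot x=b(t)-a(t)x$ and $\dot y=\theta(b(t)-a(t)y)$.

Define $w$ by $y=\theta x+(1-\theta)w$. Differentiating gives $\dot w=\theta a(t)(x-w)$, with $w(0)=x(0)$. So $w(t)$ is a weighted average of $x(0)$ and earlier values of $x$, in which $x(0)$ has weight at least $e^{-a_{\max}H}$. Since $x\le u+\varepsilon$ and $x(0)\le u-d$, we get $w\le u+\varepsilon-de^{-a_{\max}H}$. Therefore
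$$y\le u+\varepsilon-(1-\theta)de^{-a_{\max}H}=u.$$
The lower bound is symmetric. ∎

## C Proof of Lemma 3

**Construction.** The modes are $0$, two idle modes $+$ and $-$, and modes $j1,j2,j3$ for $1\le j\le k$. Each mode $m$ has a linear form $g_m(T)$, which acts as a soft guard:
$$g_{j1}=T_{j2}-T_{j3},\qquad g_{j2}=T_{j3}+T_0-T_{j1},\qquad g_{j3}=T_{j1}-T_{j2},$$
$$g_0=\sum_jT_{j2},\qquad g_\pm=T_+-T_-.$$
In the intended behaviour, read backwards, mode $0$ chooses a unit of time. Each triple then counts in that unit by cycling through its modes.

Let $h(y)=e^y+e^{-y}-2\ge y^2$ and $X_m=e^{T_m}-1$. Let
$$\hat P(y_0,y_1,\dots,y_k)=y_0^DP(y_1/y_0,\dots,y_k/y_0).$$
This polynomial is homogeneous of degree $D$, and each of its monomials contains $y_0$. Write $X=(X_0,X_{12},\dots,X_{k2})$ and put
$$\Psi_+=\hat P(X)^2+\sum_jh(g_{j1})+\sum_{m\ne\pm}X_m^{2D+2},\qquad\Psi=\Psi_+-\varepsilon X_0^{2D},\qquad\varepsilon=\frac1{18D^2\,16^D\|P\|^2}.$$

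Expand $\Psi$ into exponentials. The exponents lie in a finite set that depends only on $k$ and $D$. The coefficients have absolute value at most $C_0\|P\|^2$, for an integer $C_0=C_0(k,D)\ge1$. Put $\lambda=1/(C_0\|P\|^2)$ and $L=2D+3$, and prescribe
$$\omega_m(T)=e^{-L|T|}h(g_m(T)),\qquad\Omega(T)=\lambda e^{-L|T|}\Psi(T).$$
All resulting rates are positive integers. Taking a variable for every exponent that can occur gives an MMS $\mathcal A$ independent of $P$. The coefficients of $\Omega$ form $\psi_P$, and they sum to $\Omega(0)=0$. By (2), the output from $\mu\psi_P$ is
$$J=\int_0^\ell e^{-Ls}h\bigl(g_{m(s)}(T(s))\bigr)\,ds+\mu\lambda e^{-L\ell}\Psi(T(\ell)).\tag{4}$$
Write $E=\int_0^\ell h(g_{m(s)}(T(s)))\,ds$ for the total violation of the guards.

**Small violation forces almost integral counts.** Suppose $\delta=T_0(\ell)>0$, and let $\zeta(y)$ be the distance from $y$ to $\delta\mathbb Z$. We claim that for every $j$,
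$$\delta\,\zeta(T_{j2}(\ell))\le2\sqrt E+2|g_{j1}(T(\ell))|.\tag{5}$$

Drop the index $j$ and put $\tilde g_2=T_3+\delta-T_1$, so that $g_1+\tilde g_2+g_3=\delta$. Consider the potential
$$\Phi=g_1\zeta(T_1)+\tilde g_2\zeta(T_2)+g_3\zeta(T_3).$$
It vanishes at $s=0$ and changes only in the three modes of the triple. The function $\zeta$ is $1$-Lipschitz and $\delta$-periodic. In mode $1$ we therefore have, almost everywhere,
$$|d\Phi/ds|=|g_1\zeta'(T_1)-\zeta(T_2)+\zeta(T_3)|\le2|g_1|.$$
In the same way $|d\Phi/ds|\le2|\tilde g_2|$ in mode $2$, and $|d\Phi/ds|\le2|g_3|$ in mode $3$. Moreover $|\tilde g_2|\le|g_2|+\delta-T_0$, and integration by parts gives
$$\int(\delta-T_0)\,dT_2=\int T_2\,dT_0\le\int g_0\,dT_0.$$
Hence $|\Phi(\ell)|\le2\int_0^\ell|g_{m(s)}|\,ds\le2\sqrt E$, by the Cauchy–Schwarz inequality and $\ell\le1$. Finally,
$$|\Phi-\delta\zeta(T_2)|=\bigl|g_1(\zeta(T_1)-\zeta(T_2))+g_3(\zeta(T_3)-\zeta(T_2))\bigr|\le2|g_1||g_3|\le2|g_1|.$$
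This proves (5).

**Proof of (a).** Evaluate everything at $s=\ell$. Let $y_j=T_{j2}$ and $\rho=\max\{\delta,y_1,\dots,y_k\}$. On $[0,1]$ we have $t\le e^t-1\le t+t^2$, so
$$|\hat P(X)-\hat P(\delta,y)|\le D\,2^{D-1}\|P\|\rho^{D+1}.\tag{6}$$

Suppose $\delta>0$, and let $n_j\in\mathbb N$ be an integer nearest to $y_j/\delta$. Both $y_j$ and $n_j\delta$ lie in $[0,1]$, because $y_j+\delta\le1$. As $P$ has no root, $|P(n)|\ge1$. As every monomial of $\hat P$ contains $y_0$,
$$\delta^D\le|\hat P(\delta,n\delta)|\le|\hat P(\delta,y)|+D\|P\|\,\delta\max_j\zeta(y_j).$$
Each of $|\hat P(X)|$, $\rho^{D+1}$, $\sqrt E$ and $|g_{j1}|$ is at most $W=\sqrt{E+\Psi_+}$. So (5) and (6) give
$$\delta^D\le\bigl(1+D\|P\|(2^{D-1}+4)\bigr)W\le3D\,2^D\|P\|\,W.$$
Since $X_0\le2\delta$, it follows that $\varepsilon X_0^{2D}\le W^2/2$. This also holds when $\delta=0$. Thus $E+\Psi\ge W^2/2$, and (4) gives $J\ge\mu\lambda e^{-L\ell}W^2/2$.

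It remains to see that $W>0$. If a non-idle mode is used for a positive time, then $\Psi_+>0$. Otherwise $|g_\pm(T(s))|=s$ for small $s$, so $E>0$.

**Proof of (b).** Let $n\in\{0,\dots,Y\}^k$ be a root. Put $\delta=\ell/(C_2\|P\|^2Y^{D+1})$, where $C_2=C_2(k,D)\ge3k+2$ is fixed below. We describe the controller backwards.

First use mode $0$ for time $\delta$. Then, for each $j$, go $n_j$ times through the modes $j1,j2,j3$, spending time $\delta$ in each. The guard of the current mode vanishes throughout, and the time used is at most $(1+3kY)\delta<\ell$. Fill the remaining time by alternating the idle modes with equal delays. By making these delays short, we make $E$ as small as we like without changing $\Psi(T(\ell))$.

At the end all $g_{j1}$ vanish, $\hat P(\delta,y)=0$, and every non-idle mode has been used for time at most $Y\delta$. By (6),
$$\Psi_+\le C_1\|P\|^2(Y\delta)^{2D+2}\le\frac{C_1\delta^{2D}}{C_2^2\|P\|^2}$$
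for some $C_1=C_1(k,D)$. Choose $C_2$ so large that this is at most $\varepsilon\delta^{2D}/2$. Since $X_0\ge\delta$, we get $\Psi\le-\varepsilon\delta^{2D}/2$. For small enough $E$, (4) gives
$$J\le-\tfrac14\mu\lambda e^{-L\ell}\varepsilon\delta^{2D}\le-(2\|P\|Y)^{-C'}$$
with a suitable $C'=C'(k,D,\mu,\ell)$.

Finally, keep this mode sequence and move the delays continuously, with sum $\ell$, until one idle action takes all the time. The output is then positive by (4), so it equals $0$ somewhere along the way. ∎

## D Proof of Lemma 4

The modes are the pairs $(i,j)\in\{0,1\}^2$. Put $\tau=|T|$, $z=e^{-\tau}$ and $w=T_{(1,0)}+T_{(1,1)}$. Let $\Delta=1-(1-z)/R$, which lies in $[\frac12,1]$. Then $r=z(1-z-v)/\Delta\ge-2v\ge-1$, so $\varphi'\ge c-1>0$. Define
$$Q=\Delta z\,(4-3e^{-w}),\qquad\Pi(Q)=6Q^3-13Q^2+8Q=1+(Q-1)^2(6Q-1),$$
and prescribe the densities
$$\omega_{(i,j)}=(c+j\,r(\tau))\,\Pi(Q).$$

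Because $\Pi$ has no constant term, the denominator $\Delta$ of $r$ cancels. Each density is therefore a linear combination of the $28$ functions $z^ne^{-n'w}$ with $1\le n\le7$ and $0\le n'\le3$. The corresponding variable has rate $n+in'\le10$ in mode $(i,j)$. The coefficients are fixed polynomials in $c$, $v$ and $1/R$, so they are bounded in terms of $c$.

For $\tau\le1$ we have $Q\ge1/(2e)>1/6$, and so $\Pi(Q)\ge1$. Also $c+jr\ge\varphi'>0$. Hence the system is a $\varphi$-clock.

To approach the output $\varphi(\ell)$, we keep $Q$ equal to $1$. Let $\chi(\tau)=1/(\Delta z)$. Then $\chi(0)=1$ and
$$\frac{\chi'}\chi=1+\frac z{R-1+z}\in\Bigl[1,\frac32\Bigr].$$
So $\chi\le e^{3/8}<\frac85$ on $[0,\frac14]$. The equation $Q=1$ is solved by $w(\tau)=-\ln((4-\chi(\tau))/3)$. This function satisfies $w(0)=0$ and $w'=\chi'/(4-\chi)\in[0,1]$.

Consider the relaxed controller that, with $s$ time units remaining, gives frequency $w'(s)$ to mode $(1,j)$ and $1-w'(s)$ to mode $(0,j)$. Here $j=1$ if $r(s)<0$, and $j=0$ otherwise. Formula (2) holds for relaxed controllers, with the densities averaged according to the frequencies. Both modes in use have density $\varphi'(s)$, so the output from $0$ is $\varphi(\ell)$. Lemma 1 gives controllers whose outputs are arbitrarily close to it. ∎
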